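# Noise Features Turn ℓ₀-k-Means into Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ℓ₀-k-means method of Chang, Wang, Li and Xu (2018) chooses $s$ of $p$ features and a partition of $n$ samples by maximizing the between-cluster sum of squares. We determine what its global optimizer does when $n/\ln(p/s)\ll s\ll n$, so that most selected features are noise. These features give every family of partitions a bonus equal to twice its log-cardinality. On the exponential scale, the optimizer therefore behaves like a draw from a Bayesian posterior, whatever the relevant features are. Under balanced spherical Gaussian mixtures, with any fixed number of clusters, the criterion becomes the penalized mixture likelihood. The classical bias of the k-means centers disappears, and the method retains almost all relevant features at the smallest sample size possible for any procedure, including the constant. Taking $s$ equal to the true number of relevant features is strictly worse, and so is taking $s$ proportional to $n$.

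*Key words and phrases:* High-dimensional clustering, random energy model, screening property, sharp threshold, sparse k-means.

## 1. Introduction

In high-dimensional clustering, the groups often differ on a few *relevant features*, and the rest are *noise features*. Witten and Tibshirani (2010) addressed this by weighting the features in the between-cluster sum of squares (BCSS). Chang et al. (2018) imposed an $\ell_\infty/\ell_0$ constraint on the weights. The resulting ℓ₀-k-means keeps the $s$ features with the largest BCSS. Closely related methods are due to Arias-Castro and Pu (2017), Zhang, Lange and Xu (2020), and Raymaekers and Zamar (2022). The main alternative is to maximize a penalized mixture likelihood (Pan and Shen (2007)).

Chang et al. (2018) asked when ℓ₀-k-means retains all $p^*$ relevant features. Their Theorem 4 requires each such feature to have between-cluster variance at least $192s^2\ln K$, where $K$ is the number of clusters. This suggests that $s$ should be as close to $p^*$ as possible. Later work on this family of methods proves convergence to a population optimizer (Kim and Lim (2025)), or selection consistency under sufficient separation (Zhao, Zhuang and Feng (2026)). Rates and phase diagrams for sparse mixtures have been obtained with other procedures (Azizyan, Singh and Wasserman (2013); Verzelen and Arias-Castro (2017); Jin, Ke and Wang (2017); Löffler, Wein and Bandeira (2022)). These results do not say what the selected noise features do to ℓ₀-k-means, or whether the method is statistically optimal.

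We show that selected noise features can improve the method. Call the range $n/\ln(p/s)\ll s\ll n$ the *window*.

1. In the window, ℓ₀-k-means avoids every event to which an explicit posterior gives exponentially small mass (Theorems 1 and 2). No model is needed for the relevant features.
2. Under balanced Gaussian mixtures, it acts as penalized maximum likelihood and attains the information-theoretic screening threshold for every bounded configuration of means (Theorems 3 and 4). Theorem 5 gives exact screening at signal strength of order $(\ln p)/n$.
3. The optimality fails at $s=p^*$ and at $s\asymp n$ (Theorem 6). In particular, screening is not monotone in $s$.

Several ingredients have precedents. Theorem 1 says that the noise scores behave like the random energy model of Derrida (1981); see Ben Arous, Gayrard and Kuptsov (2008) for such behavior on subsets of spin configurations. Sampling by maximizing a perturbed objective is the idea of perturb-and-MAP (Papandreou and Yuille (2011)). Hathaway (1986) observed that adding an entropy term to the classification criterion gives the mixture likelihood. What is new here is that feature selection supplies this term by itself, with exactly the right coefficient. Our converse uses the genie-aided Fano argument of support recovery (Scarlett and Cevher (2017)). The construction for Theorem 6(a) combines the drift of Föllmer (1985) with greedy column selection as in Venkataramanan, Sarkar and Tatikonda (2014). Related constructions appear in Montanari and Zhou (2024) and Ohayon et al. (2025).

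Section 2 gives the framework and the main results. Section 3 evaluates them on an explicit design, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2. Sparse Clustering with Many Selected Features

### 2.1. Existing framework

Let $\mathbf X\in\mathbb R^{n\times p}$ have rows $x_i$ and columns $X_j$, and fix $K\ge2$. A partition $\mathcal C$ of the samples has $K$ nonempty cells. Let $V_{\mathcal C}\subset\mathbb R^n$ be the $(K-1)$-dimensional space of vectors that are constant on cells and sum to zero, and let $H_{\mathcal C}$ project onto it. The BCSS of feature $j$ is $a_j(\mathcal C)=\|H_{\mathcal C}X_j\|^2$. By Theorem 1 of Chang et al. (2018), ℓ₀-k-means is the problem
$$O=\max_{|S|=s,\ \mathcal C}\ \sum_{j\in S}a_j(\mathcal C).\tag{2.1}$$
As in their screening theorems, $(\widehat S,\widehat{\mathcal C})$ denotes the global optimizer.

Let $R=\{1,\dots,p^*\}$ be the relevant features and put $\widehat A=\widehat S\cap R$. The *recall* is $|\widehat A|/p^*$. The *screening consistent property* (SCP) is $\mathbb P(\widehat A=R)\to1$.

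### 2.2. The effect of noise features

Throughout, the columns outside $R$ are independent $N(0,I_n)$ vectors, independent of everything else. Except in Theorem 6(a), we assume that as $n\to\infty$,
$$L:=\ln(p/s)\to\infty,\qquad sL/n\to\infty,\qquad s/n\to\kappa\in[0,\infty),\qquad 1\le p^*=o(s).\tag{2.2}$$
The window is the case $\kappa=0$. When $p/n\to\infty$, it contains $s=\lceil n/\sqrt{\ln(p/n)}\rceil$.

Define $\tau$ by $\mathbb P(\chi^2_{K-1}>\tau)=s/p$, so that $\tau\sim2L$. Put $\xi_j(\mathcal C)=\{a_j(\mathcal C)-\tau\}/2$, and let $N_k(\mathcal C)$ be the sum of the $k$ largest $\xi_j(\mathcal C)$ with $j\notin R$. Then
$$\frac{O-s\tau}{2}=\max_{A\subset R,\ \mathcal C}\big\{F(A,\mathcal C)+N_{s-|A|}(\mathcal C)\big\},\qquad F(A,\mathcal C)=\sum_{j\in A}\xi_j(\mathcal C).\tag{2.3}$$

**Theorem 1.** *Let $\mathcal Z_n$ be any nonrandom, nonempty families of partitions, and let $s-p^*\le k_n\le s$. Then*
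$$\max_{\mathcal C\in\mathcal Z_n}N_{k_n}(\mathcal C)=n\Psi_\kappa\Big(\frac{\ln|\mathcal Z_n|}{n}\Big)+o_P(n),\qquad \Psi_\kappa(h)=\inf_{0<\lambda<1}\Big\{\frac h\lambda+\kappa-\kappa\ln(1-\lambda)\Big\}.$$
*In the window, the maximum is $\ln|\mathcal Z_n|+o_P(n)$.*

Only the size of the family matters. In the window, this turns the maximum in (2.3) into the logarithm of a sum. Define a probability measure on pairs $(A,\mathcal C)$ by
$$\Pi(A,\mathcal C)\ \propto\ e^{F(A,\mathcal C)}=\prod_{j\in A}e^{-\tau/2}\,e^{a_j(\mathcal C)/2}.$$
This has the form of a posterior with a uniform prior on partitions. Up to a constant, $e^{a_j/2}$ is the Bayes factor for a cluster effect in feature $j$ under a diffuse prior. The factor $e^{-\tau/2}=(s/p)^{1+o(1)}$ plays the role of the prior odds.

**Theorem 2.** *Let $s$ lie in the window and let the columns in $R$ be arbitrary. Then*
$$O=s\tau+2\ln\sum_{A,\mathcal C}e^{F(A,\mathcal C)}+o_P(n).$$
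*Let $\mathcal B_n$ be sets of pairs, not depending on the noise columns, with $\Pi(\mathcal B_n)\le e^{-\epsilon n}$ for a fixed $\epsilon>0$. Then $\mathbb P\{(\widehat A,\widehat{\mathcal C})\in\mathcal B_n\}\to0$. Both statements are uniform in the relevant columns and in $\mathcal B_n$.*

### 2.3. Theory

**Data Generation Model:** The rows are independent, with $x_i\sim N(\mu_{Z_i},I_p)$ given a label $Z_i\in\{1,\dots,K_0\}$. The labels have fixed probabilities $\pi_k>0$. The means are supported on $R$ and may depend on $n$. We assume
$$\sum_k\pi_k\mu_k=0,\qquad\max_k\|\mu_k\|\le C_0,\qquad p^*L=O(n).\tag{2.4}$$
Thus the clusters overlap, and a single feature may be very weak. The model is *balanced* if $K_0=K$ and $\pi_k=1/K$. Means may be repeated, so this covers all weights that are multiples of $1/K$.

For $A\subset R$, let $P_A$ be the law of the subvector $x_{iA}$, and let $\gamma$ denote a standard Gaussian law. For centers $c=(c_1,\dots,c_K)$ in $\mathbb R^A$, let $Q_c=K^{-1}\sum_kN(c_k,I)$. Put
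$$D(A)=\mathrm{KL}(P_A\|\gamma),\qquad\delta(A)=\inf_c\mathrm{KL}(P_A\|Q_c),\qquad J(A)=D(A)-\delta(A)-\frac{|A|L}{n}.$$
Then $J(A)$ is the best expected log-likelihood ratio of an equal-weight mixture on $A$, less an $\ell_0$ penalty.

In a balanced model, $\delta(A)=0$. In general, place $\lfloor K\pi_k\rfloor$ centers at $\mu_{kA}$ and the rest at the origin. Convexity of the divergence gives
$$\delta(A)\le C_0^2K_0/(2K).\tag{2.5}$$

Finally, let $q_k^A=\mathbb P(Z_1=k\mid x_{1A})$ and $W^A_{kl}=\mathbb E(q_k^Aq_l^A)$. The matrix $W^A$ is the joint law of the true label and a label drawn from its posterior.

**Theorem 3.** *Let $s$ lie in the window.*

*(a) We have $O=s\tau+2n\{\ln K+\max_AJ(A)\}+o_P(n)$ and $J(\widehat A)=\max_AJ(A)-o_P(1)$.*

*(b) Suppose the model is balanced. Let $\hat z_i$ be the fitted labels and $\bar x_k$ the fitted cell means. After relabeling the cells, for all $k$ and $l$,*
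$$\|\bar x_{k\widehat A}-\mu_{k\widehat A}\|=o_P(1),\qquad n^{-1}\#\{i:Z_i=k,\ \hat z_i=l\}=W^{\widehat A}_{kl}+o_P(1).$$

Ordinary k-means has asymptotically biased centers when clusters overlap, even if it is given the relevant features (Bryant and Williamson (1978)). Part (b) shows that the noise features remove this bias, by reassigning ambiguous samples in the correct proportions.

For screening, define
$$n^*(\eta)=\max\Big\{\frac{|B|\,L}{D(R)-D(R\setminus B)}:\ \emptyset\ne B\subset R,\ |B|\ge\eta p^*\Big\}.$$
In the converse below, the columns are presented in uniformly random order. This has no effect on ℓ₀-k-means.

**Theorem 4.** *Let $s$ lie in the window, let $p^*L/n\to\alpha\in(0,\infty)$, and fix $\eta\in(0,1)$.*

*(a) Suppose $\liminf n/n^*(\eta)>1$. If the model is balanced, ℓ₀-k-means has $\mathbb P(\mathrm{recall}>1-\eta)\to1$. For arbitrary weights, the same holds for every sufficiently large fixed $K$.*

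*(b) If $\limsup n/n^*(\eta)<1$, no procedure that outputs $s$ features has recall tending to one in probability, even if it knows the parameter values. If $\limsup n/n^*(0)<1$, no such procedure has the SCP.*

The unmodified criterion (2.1) is therefore optimal for each configuration of means. The choice of $s$ does not require knowledge of $p^*$. One further condition gives exact screening.

**Theorem 5.** *Let $s$ lie in the window, and let the model be balanced with $\min_{k\ne l}\|\mu_k-\mu_l\|$ bounded away from zero. Assume one of the following:*

*(i) $p^*L=o(n)$;*

*(ii) $\max_{k,j}\mu_{kj}^2=O(1/p^*)$, and the hypotheses of Theorem 4(a) hold for every $\eta$.*

*Put $\rho_j^2=K\|W^R\mu_{\cdot j}\|^2$, where $\mu_{\cdot j}=(\mu_{kj})_{k\le K}$. Then ℓ₀-k-means has the SCP if, for some fixed $\epsilon>0$,*
$$\sqrt n\,\min_{j\in R}\rho_j\ge(1+\epsilon)\big(\sqrt{2L}+\sqrt{2\ln p^*}\big).\tag{2.6}$$

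The proof shows that $\rho_j^2\asymp\sum_k\pi_k\mu_{kj}^2$. Thus (2.6) asks for a between-cluster variance of order $(\ln p)/n$ per feature.

## 3. Evaluation on an Equal-Strength Design

Consider a weak-signal version of Experiment 1 of Chang et al. (2018). The model is balanced, and $\mu_{kj}=\theta_k/\sqrt{p^*}$ for $j\in R$. The $\theta_k$ are fixed, sum to zero, and are not all zero. Assume
$$p^*\to\infty,\qquad p/p^*\to\infty,\qquad p^*\ln(p/p^*)/n\to\alpha\in(0,\infty).$$
Then $L\sim\ln(p/p^*)$ whenever $p^*\le s=O(n)$, so the same $\alpha$ applies to all choices of $s$ below. Write
$$D=\mathrm{KL}\Big(K^{-1}\sum_kN(\theta_k,1)\,\Big\|\,N(0,1)\Big).$$

### 3.1. Inside the window

Let $f=|A|/p^*$ and $G\sim N(0,1)$. Then $D(A)=f\,\mathrm{Var}(\theta_Z)/2-I(\theta_Z;\sqrt f\theta_Z+G)$. The mutual information is concave in $f$ (Guo, Shamai and Verdú (2005)). Hence
$$D(A)\le fD,\tag{3.1}$$
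with equality at $f=0$ and $f=1$. Theorems 3 and 4 now give an all-or-nothing transition.

**Corollary 1.** *In the window, the recall of ℓ₀-k-means tends to one if $\alpha<D$, and to zero if $\alpha>D$. If $\alpha>D$, no procedure that outputs $s$ features has recall tending to one.*

For example, take $K=2$, $\theta=(\Delta,-\Delta)$, and $\ln p^*=o(L)$. Condition (2.6) becomes $\alpha<q^2\Delta^2/2$, where $q=\mathbb E\tanh^2(\Delta^2+\Delta G)$. Now $1-q=e^{-\Delta^2/2}\,\mathbb E\,\mathrm{sech}(\Delta G)$, whereas $\Delta^2/2-D\to\ln2$ as $\Delta\to\infty$. So $q^2\Delta^2/2>D$ once $\Delta$ exceeds an absolute constant. In that case, $\alpha=D$ is also the sharp threshold for the exact SCP.

### 3.2. Outside the window

**Theorem 6.** *(a) There is an $\alpha_0<D$ such that, if $\alpha>\alpha_0$ and $s=p^*$, then $\mathbb P(\mathrm{recall}\le1-\eta)\to1$ for some $\eta>0$.*

*(b) Let $s/n\to\kappa>0$. Let $\lambda\in(0,1)$ solve $\kappa\lambda^2=(1-\lambda)\ln K$, and put $\lambda_0=1/(1+\max_k\theta_k^2)$. The recall tends to zero whenever*
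$$\alpha>\alpha_\kappa:=\frac{(\lambda-\lambda_0)_+}{\lambda(1-\lambda_0)}\,D.$$
*Here $\alpha_\kappa<D$ for every $\kappa>0$, and $\alpha_\kappa=0$ for large $\kappa$.*

Suppose $p/n\to\infty$ and $\alpha_0<\alpha<D$. Then ℓ₀-k-means misses a positive fraction of the relevant features when it is told their true number. It finds almost all of them when it may select many more. It loses almost all of them when $s$ is a large multiple of $n$.

## 4. Conclusion and Future Work

The parameter $s$ of ℓ₀-k-means acts as a temperature. Throughout the window, that temperature is the one at which clustering agrees with the mixture likelihood. This makes the method an optimal screening procedure.

The results have three limits. First, they concern the global optimizer, and we do not claim that an efficient algorithm finds it. Second, the noise features are independent and Gaussian, while the model of Chang et al. (2018) allows correlation. Third, Theorem 2 matches the posterior on the exponential scale, not in total variation. For this reason the threshold is sharp in general for recall, but for the exact SCP only when (2.6) is not the binding condition. Removing these limits is left to future work.

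## Supplementary Materials

### S1. Proof of Theorem 1

By passing to subsequences, assume $n^{-1}\ln|\mathcal Z_n|\to h$; note that $\Psi_\kappa$ is continuous. For a noise column, $a_j(\mathcal C)\sim\chi^2_{K-1}$, and $\mathbb P(\chi^2_{K-1}>u)\sim C_Ku^{(K-3)/2}e^{-u/2}$. Therefore
$$\mathbb P\{\xi_j(\mathcal C)>y\}\sim(s/p)e^{-y}\quad\text{whenever }|y|=o(L).\tag{S.1}$$
For all $y\ge0$, the left side is at most $C(s/p)(1+y)^Ke^{-y}$.

**Upper bound.** Fix $\lambda\in(0,1)$ and put $t=-\ln(1-\lambda)>0$. For every $k\le s$,
$$N_k(\mathcal C)\le st+\sum_{j\notin R}\{\xi_j(\mathcal C)-t\}_+ .$$
By (S.1) and dominated convergence,
$$\mathbb Ee^{\lambda(\xi_j-t)_+}=1+\int_0^\infty\lambda e^{\lambda y}\,\mathbb P(\xi_j>t+y)\,dy=1+\{\lambda+o(1)\}\frac sp .$$
Thus $\mathbb Ee^{\lambda N_k(\mathcal C)}\le e^{\lambda s(1+t)+o(s)}$. For any set $\mathcal B$ of pairs not depending on the noise, Markov's inequality gives
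$$\max_{\mathcal B}(F+N_{s-|A|})\le\frac1\lambda\ln\sum_{\mathcal B}e^{\lambda F}+s\{1-\ln(1-\lambda)\}+o_P(n).\tag{S.2}$$
The same argument with $F=0$, optimized over $\lambda$, proves the upper bound.

**Lower bound.** Suppose first that $h=0$. For a single partition, $s^{-1}\#\{j\notin R:\xi_j>y\}\to e^{-y}$ in probability for every $y$. Hence $N_{k_n}\ge s\{1-o_P(1)\}$, which suffices because $\Psi_\kappa(0)=\kappa$.

For $h>0$ we use two lemmas. Fix a label vector $z\in\{1,\dots,K\}^n$ for each partition. Let $v_{\mathcal C}\in V_{\mathcal C}$ be this vector, centered and scaled to unit length. Call two partitions *$r$-separated* if, in at least one order, $\mathrm{dist}(v_{\mathcal C'},V_{\mathcal C})>r$.

**Lemma 1.** *For every $\epsilon>0$ there is an $r>0$ such that, for large $n$, every family $\mathcal Z$ has a pairwise $r$-separated subfamily of size at least $e^{-\epsilon n}|\mathcal Z|$.*

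*Proof.* If $\mathrm{dist}(v_{\mathcal C'},V_{\mathcal C})\le r$, then $z'$ is within $rK\sqrt n$ of a vector that is constant on the cells of $\mathcal C$. Round that vector to $\{1,\dots,K\}^n$. The result differs from $z'$ in at most $4r^2K^2n$ places. Given $\mathcal C$, the number of such $\mathcal C'$ is therefore at most
$$K^K\sum_{i\le4r^2K^2n}\binom niK^i,$$
which is at most $e^{\epsilon n}$ for small $r$. Repeatedly choose a remaining $\mathcal C$ and delete all these $\mathcal C'$. ∎

**Lemma 2.** *For $b=1,\dots,T$, let $\{E_b(\mathcal C):\mathcal C\in\mathcal Z'\}$ be collections of events, independent across $b$. Suppose that each event has probability $\omega$, and that uniformly in $b$ and $\mathcal C\ne\mathcal C'$,*
$$\mathbb P\{E_b(\mathcal C)\cap E_b(\mathcal C')\}\le\{1+o(1)\}\omega^2.\tag{S.3}$$
*If $|\mathcal Z'|(\omega/2)^T\to\infty$, then some $\mathcal C\in\mathcal Z'$ satisfies $E_b(\mathcal C)$ for all but $o_P(T)$ indices $b$.*

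*Proof.* Start with $\mathcal Z'$ as the set of survivors. At step $b$, if at least a fraction $\omega/2$ of the survivors satisfy $E_b$, keep only those. Otherwise keep all survivors and call the step wasted. Before each step there are at least $|\mathcal Z'|(\omega/2)^{T-1}$ survivors. By Chebyshev's inequality, the conditional probability of waste is at most
$$o(1)+\frac{4}{\omega|\mathcal Z'|(\omega/2)^{T-1}}=o(1).$$
So $o_P(T)$ steps are wasted, and any final survivor has the required property. ∎

Fix a small $\epsilon>0$. By Lemma 1, choose an $r$-separated $\mathcal Z'\subset\mathcal Z_n$ with $\ln|\mathcal Z'|\ge(1-\epsilon/4)hn$. For a fixed integer $M$, form $T=\lfloor(1-\epsilon)s/M\rfloor$ disjoint blocks, each of $m=\lfloor Mp/s\rfloor$ noise columns. At least $\epsilon p/2$ noise columns remain in reserve.

*Case $\kappa=0$.* Take $M=1$ and $y=hn/s$. By (2.2), $y\to\infty$ and $y=o(L)$. Separated partitions have $\langle v_{\mathcal C},v_{\mathcal C'}\rangle\le\varrho:=\sqrt{1-r^2}$. Choose $\beta\in(0,1)$ with $2\beta^2/(1+\varrho)=1+c$ for some $c>0$. For a column $g$, let
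$$U_{\mathcal C}=\big\{\|H_{\mathcal C}g\|^2\ge\tau+2y,\ \ \langle v_{\mathcal C},g\rangle\ge\beta\|H_{\mathcal C}g\|\big\}.$$
The length and direction of $H_{\mathcal C}g$ are independent. So $\mathbb P(U_{\mathcal C})\sim c_\beta(s/p)e^{-y}$, with a constant $c_\beta>0$. Let $E_b(\mathcal C)$ be the event that some column of block $b$ lies in $U_{\mathcal C}$. Then $\omega\sim m\mathbb P(U_{\mathcal C})\sim c_\beta e^{-y}$.

On $U_{\mathcal C}\cap U_{\mathcal C'}$ we have $\langle v_{\mathcal C}+v_{\mathcal C'},g\rangle\ge2\beta\sqrt\tau$, which has probability at most $e^{-(1+c)\tau/2}$. Hence
$$\mathbb P\{E_b(\mathcal C)\cap E_b(\mathcal C')\}\le m^2\mathbb P(U_{\mathcal C})^2+me^{-(1+c)\tau/2}.$$
The last term is $e^{-cL+o(L)}=o(\omega^2)$, so (S.3) holds. Also $T\ln(2/\omega)\le(1-\epsilon)hn+O(s)$, so Lemma 2 applies. It yields a partition and $(1-\epsilon)s-o_P(s)$ columns whose scores $\xi_j$ sum to at least $(1-\epsilon)hn-o_P(n)$.

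*Case $\kappa>0$.* The infimum defining $\Psi_\kappa(h)$ is attained where $\kappa\lambda^2/(1-\lambda)=h$. Its value is $\kappa y$, with $y=(1-\lambda)^{-1}-\ln(1-\lambda)$. Let $E_b(\mathcal C)$ be the event that the $M$ largest scores in block $b$ sum to at least $My$.

By (S.1), the scores in a block converge to a Poisson process with intensity $Me^{-u}du$. Its points are $-\ln(\Gamma_i/M)$, where the $\Gamma_i$ are unit-rate arrival times. The sum of the top $M$ points is $-M\ln(\Gamma_{M+1}/M)+\Gamma'$, where $\Gamma'\sim\mathrm{Gamma}(M,1)$ is independent of $\Gamma_{M+1}$. Cramér's theorem gives, as $M\to\infty$,
$$\lim_n\omega\ \ge\ \mathbb P\{\Gamma_{M+1}\le(1-\lambda)M\}\,\mathbb P\Big\{\Gamma'\ge\frac M{1-\lambda}\Big\}=\exp\Big\{-\frac{M\lambda^2}{1-\lambda}+o(M)\Big\}.$$
For a large fixed $M$, therefore, $T\ln(2/\omega)\le(1-\epsilon/2)hn$.

To check (S.3), suppose $\mathrm{dist}(v_{\mathcal C'},V_{\mathcal C})>r$, and condition on $\|H_{\mathcal C'}g\|^2>u$, where $u\to\infty$. Then $H_{\mathcal C'}g=\{\sqrt u+o_P(1)\}w$, with $w$ uniform on the unit sphere of $V_{\mathcal C'}$. It follows that
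$$\|H_{\mathcal C}g\|\le\sqrt u\,\|H_{\mathcal C}w\|+O_P(1),\qquad\|H_{\mathcal C}w\|^2\le1-r^2\langle w,e\rangle^2,$$
where $e$ is a top right singular vector of $I-H_{\mathcal C}$ on $V_{\mathcal C'}$. The law of $\langle w,e\rangle$ depends only on $K$ and has no atom at zero. So the conditional probability that $\|H_{\mathcal C}g\|^2>u$ tends to zero, uniformly over separated pairs.

Thus the expected number of columns in a block whose two scores both exceed a fixed level tends to zero. The two limiting Poisson processes are therefore independent, which proves (S.3). Lemma 2 yields a partition and $(1-\epsilon)s-o_P(s)$ columns with total score at least $(1-\epsilon)n\Psi_\kappa(h)-o_P(n)$.

*Completing the list.* In both cases, the partition found is independent of the reserve. By (S.1), with probability tending to one, at least $s$ reserve columns have score at least $-\ln(4/\epsilon)$. Use these to bring the number of columns up to $k_n$. This costs at most $\{\epsilon s+o_P(s)\}\ln(4/\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎

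### S2. Proof of Theorem 2

It suffices to show that, for any nonrandom sequence of relevant columns and nonempty sets $\mathcal B$,
$$\max_{\mathcal B}(F+N_{s-|A|})=\ln\sum_{\mathcal B}e^F+o_P(n).\tag{S.4}$$
Both claims follow by applying (S.4) to the set of all pairs and to $\mathcal B_n$. They are uniform because the sequences are arbitrary.

We have $|\mathcal B|\le2^{p^*}K^n$, and Hölder's inequality gives
$$\lambda^{-1}\ln\sum_{\mathcal B}e^{\lambda F}\le\ln\sum_{\mathcal B}e^F+(\lambda^{-1}-1)\ln|\mathcal B|.$$
Since $s=o(n)$, letting $\lambda\uparrow1$ in (S.2) proves the upper bound in (S.4).

For the lower bound, the pairs with $F\ge\max_{\mathcal B}F-\ln(2|\mathcal B|)$ carry at least half of the sum. Group them by $A$ and by $\lfloor F\rfloor$. There are $O(n2^{p^*})=e^{o(n)}$ groups. So some group, with $\lfloor F\rfloor=F_0$ and family of partitions $\mathcal Z$, satisfies
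$$F_0+\ln|\mathcal Z|\ge\ln\sum_{\mathcal B}e^F-o(n).$$
Apply Theorem 1 to $\mathcal Z$ with $k_n=s-|A|$. ∎

### S3. Proof of Theorem 3

Put $\ell_c(k,x)=\langle c_k,x\rangle-\|c_k\|^2/2$ and $f_c=K^{-1}\sum_ke^{\ell_c(k,\cdot)}=dQ_c/d\gamma$. Write $a_A=\sum_{j\in A}a_j$. For a labeling $z$ with cell sizes $n_k$, cell means $\bar x_k$, and grand mean $\bar x$,
$$\sum_i\ell_c(z_i,x_{iA})=\frac12a_A(z)+\frac n2\|\bar x_A\|^2-\frac12\sum_kn_k\|c_k-\bar x_{kA}\|^2.\tag{S.5}$$
By (2.4), uniformly in $A$, we have $n\|\bar x_A\|^2\le n\|\bar x_R\|^2=O_P(p^*)=o_P(n)$ and $|A|\tau/2=|A|L+o(n)$.

**A net.** Let $C_1=C_0+2$. With probability tending to one, $\|\mathbf X_R\|_{\rm op}\le C_1\sqrt n$, and hence $\sqrt{n_k/n}\,\|\bar x_{kA}\|\le C_1$ for all $A$ and $z$.

Let $\mathcal N_A$ consist of all $c$ with $c_k=\sqrt{n/n_k}\,u_k$. Here $(n_k)$ ranges over positive cell sizes, and each $u_k$ ranges over an $\epsilon_n$-net of the ball of radius $C_1$ in $\mathbb R^A$. If $\epsilon_n\to0$ slowly enough, then
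$$\sum_A|\mathcal N_A|\le2^{p^*}n^K(3C_1/\epsilon_n)^{Kp^*}=e^{o(n)}.$$
Assign to each pair $(A,z)$ a point $c(A,z)\in\mathcal N_A$ for which the last sum in (S.5) is at most $K\epsilon_n^2n$.

**Concentration.** Every net point has a center $c_k$ of norm at most $C_1\sqrt K$. The bound $\ln f_c\ge\ell_c(k,\cdot)-\ln K$ then controls the lower tail of $\ln f_c(x_{1A})$. For the upper tail, let $f_A=dP_A/d\gamma$. We have $\mathbb E(f_c/f_A)=1$ and $\ln f_A(x)\le\max_k\langle\mu_{kA},x\rangle$. Thus the variables $\ln f_c(x_{1A})$ are uniformly sub-exponential. Bernstein's inequality and a union bound give, uniformly over $A$ and $c\in\mathcal N_A$,
$$\frac1n\ln\sum_{z\in\{1,\dots,K\}^n}e^{\sum_i\ell_c(z_i,x_{iA})}=\ln K+\frac1n\sum_i\ln f_c(x_{iA})=\ln K+D(A)-\mathrm{KL}(P_A\|Q_c)+o_P(1).\tag{S.6}$$
By (S.5), the partitions assigned to $(A,c)$ have total weight
$$\sum e^F\le\exp\big[n\{\ln K+J(A)+\delta(A)-\mathrm{KL}(P_A\|Q_c)+o_P(1)\}\big].\tag{S.7}$$

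**The total weight.** Take $A$ maximizing $J$, and $c$ with $\mathrm{KL}(P_A\|Q_c)\le\delta(A)+1/n$. Then $\min_k\|c_k\|$ is bounded, since otherwise $P_A$ and $Q_c$ would be asymptotically singular along a subsequence. So (S.6) holds for this $c$ too. By (S.5), $a_A(z)/2\ge\sum_i\ell_c(z_i,x_{iA})-o_P(n)$ uniformly in $z$.

A labeling with empty cells can be refined to a partition by splitting off singletons. This does not decrease $a_A$, and each partition arises from only polynomially many labelings. Combining this with (S.7),
$$\ln\sum_{A,\mathcal C}e^F=n\{\ln K+\max_AJ(A)\}+o_P(n).\tag{S.8}$$

Now apply Theorem 2 conditionally on $\mathbf X_R$ and the true labels. It gives the formula for $O$. With $\hat c=c(\widehat A,\hat z)$, it also gives, by (S.7) and (S.8),
$$J(\widehat A)=\max_AJ(A)-o_P(1),\qquad\mathrm{KL}(P_{\widehat A}\|Q_{\hat c})=\delta(\widehat A)+o_P(1).$$
This proves (a).

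**Part (b).** Now $\mathrm{KL}(P_{\widehat A}\|Q_{\hat c})\to0$. We claim that this forces $\|\hat c_k-\mu_{k\widehat A}\|\to0$ after relabeling. Rotate the $2K$ vectors into $\mathbb R^{2K}$, and pass to a subsequence along which the bounded true means converge. By Pinsker's inequality, the two mixtures have the same weak limit. Dividing characteristic functions by the Gaussian one shows that the mixing measures do too. Each has $K$ atoms of mass $1/K$, so the atoms converge to the same multiset. This proves the claim.

For fixed $(A,c)$, the measure on labelings proportional to $\exp\sum_i\ell_c(z_i,x_{iA})$ draws the $z_i$ independently, with probabilities $q_c(l\mid x)=e^{\ell_c(l,x)}/\{Kf_c(x)\}$. Jointly with the data, the pairs $(Z_i,z_i)$ are then i.i.d.

Consider the labelings for which some joint frequency differs from $\mathbb E[1\{Z_1=k\}q_c(l\mid x_{1A})]$ by more than $\epsilon$. By Hoeffding's inequality, their expected mass is at most $2K^2e^{-2\epsilon^2n}$. By Markov's inequality, with probability tending to one, their mass is at most $e^{-\epsilon^2n}$ for all $A$ and $c\in\mathcal N_A$ simultaneously. These labelings therefore obey (S.7) with an extra factor $e^{-\epsilon^2n}$, and Theorem 2 excludes them.

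By the claim, the joint frequencies of $(Z_i,\hat z_i)$ are thus $W^{\widehat A}+o_P(1)$. In particular, $n_l/n\to1/K$. The choice of $\hat c$ then gives $\|\hat c_l-\bar x_{l\widehat A}\|\to0$. ∎

### S4. Proof of Theorem 4

(a) For some $\epsilon>0$ and all large $n$, every $B$ with $|B|\ge\eta p^*$ satisfies
$$J(R)-J(R\setminus B)\ge\epsilon|B|L/n-\delta(R)\ge\epsilon\eta\alpha/2-\delta(R).$$
The right side is bounded below by a positive constant in a balanced model. By (2.5), the same is true in general when $K$ is large. Now apply Theorem 3(a).

(b) Choose $B$ attaining $n^*(\eta)$, and reveal the positions of $A=R\setminus B$. Let $\mathbb P_0$ be the joint law of positions and data when the features in $B$ are replaced by noise. For some $\epsilon>0$,
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=n\,\mathrm{KL}(P_R\|P_A\otimes\gamma)=n\{D(R)-D(A)\}\le(1-\epsilon)|B|L.$$
Let $E$ be the event that the output contains at least $(1-\epsilon/2)|B|$ features of $B$. Under $\mathbb P_0$, given the revealed positions, the output is independent of the positions of $B$. Hence
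$$\mathbb P_0(E)\le2^{|B|}\{s/(p-p^*)\}^{(1-\epsilon/2)|B|}.$$
The data processing inequality gives
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2}{\ln\{1/\mathbb P_0(E)\}}\le\frac{1-\epsilon}{1-\epsilon/2}+o(1).$$
Outside $E$, some relevant feature is missed, and the recall is at most $1-\epsilon\eta/2$. The argument also applies with $\eta=0$, so both statements follow. ∎

### S5. Proof of Theorem 5

Let $\widehat B=R\setminus\widehat A$. We first show that $\max_k\|\mu_{k\widehat B}\|=o_P(1)$. Under (ii), this follows from Theorem 4(a). Under (i), data processing and Theorem 3(a) give $D(\widehat B)\le D(R)-D(\widehat A)=o_P(1)$, and the claim in Section S3 applies with $c=0$.

Consequently $W^{\widehat A}-W^R\to0$. Let $m_j=(\mu_{Z_ij})_{i\le n}$. By Theorem 3(b), uniformly in $j\in R$,
$$n^{-1}\|H_{\widehat{\mathcal C}}m_j\|^2=\rho_j^2+o_P(1)\|\mu_{\cdot j}\|^2.$$
Gaussian densities with distinct means are linearly independent, so $W^R$ is positive definite. It depends continuously on the Gram matrix of the means. By compactness, its smallest eigenvalue is bounded away from zero, and $\rho_j^2\asymp\|\mu_{\cdot j}\|^2$.

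Put $b=(1+\epsilon/2)(\sqrt{2L}+\sqrt{2\ln p^*})$ and $b'=(1+\epsilon/4)\sqrt{2L}$. Theorem 3(a) gives $O/s=\tau+O_P(n/s)=2L\{1+o_P(1)\}$. So the event
$$\mathcal G=\Big\{\min_{j\in R}\|H_{\widehat{\mathcal C}}m_j\|\ge b,\ \ O/s\le b'^2\Big\}$$
has probability tending to one.

Let $\mathcal C^{(j)}$ be the optimal partition when column $j$ is deleted. It is independent of the Gaussian part $g_j$ of $X_j=m_j+g_j$, also conditionally on the labels. Optimizers are almost surely unique, since distinct pairs $(S,\mathcal C)$ define distinct quadratic forms.

If $j\notin\widehat S$, then $\widehat{\mathcal C}=\mathcal C^{(j)}$ and $a_j(\widehat{\mathcal C})\le O/s$. Therefore
$$\mathbb P(j\notin\widehat S,\ \mathcal G)\le\mathbb P\big\{\|H_{\mathcal C^{(j)}}m_j\|\ge b,\ \|H_{\mathcal C^{(j)}}(m_j+g_j)\|\le b'\big\}\le e^{-(b-b')^2/2}=o(1/p^*).$$
The second inequality follows by projecting $g_j$ on the direction of $H_{\mathcal C^{(j)}}m_j$. Sum over $j\in R$. ∎

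### S6. Proof of Theorem 6

**Part (a).** Let $P_0=f_0\gamma$ be the law of $Y=\theta_Ze_1+N(0,I_{K+1})$. Put
$$v=\max_c\ \mathbb E\max_k2\ell_c(k,Y).$$
This is the population k-means problem for $P_0$, and the maximum is attained at $K$ distinct centers. Let $\varphi=\max_k2\ell_c(k,\cdot)$ for these centers.

*Sets with high recall score about $nv$ at most.* There are at most $e^{(\eta\alpha+o(1))n}$ sets $S$ of size $p^*$ with recall above $1-\eta$. By a union bound, all satisfy $\|\mathbf X_S\|_{\rm op}\le C\sqrt n$ with probability tending to one, where $C$ does not depend on $\eta$. For each $S$, use (S.5) and a net as in Section S3.

The function $\max_k\ell_c(k,\cdot)$ is within $\ln K$ of $\ln f_c$, so it is uniformly sub-exponential. Its expectation is at most $v/2$. Indeed, after a rotation it is a convex function of $\sqrt f\theta_Ze_1+N(0,I_{K+1})$, where $f=|S\cap R|/p^*$. Since $\mathbb E\theta_Z=0$, this vector is dominated by $Y$ in convex order. For small $\eta$, Bernstein's inequality gives
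$$\max_{S,\mathcal C}a_S(\mathcal C)\le n\{v+C'\sqrt\eta+o_P(1)\},\tag{S.9}$$
where the maximum is over these sets.

*A law with smaller divergence and larger score.* The function $\varphi$ is not differentiable, while $\ln f_0$ is smooth and not affine. So $1,y_1,\dots,y_{K+1},\ln f_0,\varphi$ are linearly independent. Hence there is a smooth, compactly supported $\psi$ with
$$\int\psi=0,\qquad\int y\,\psi=0,\qquad\int\psi\ln f_0<0,\qquad\int\psi\varphi>0.$$
Add a small multiple of $\psi$ to the Lebesgue density of $P_0$. This gives a centered law $P_1=f_1\gamma$ with
$$\alpha_0:=\mathrm{KL}(P_1\|\gamma)<D,\qquad v_1:=\int\varphi\,dP_1>v.$$

*Building $P_1$ from noise.* The derivatives of $f_1$ up to order three are bounded by a multiple of $f_1$. So, with $G\sim N(0,I_{K+1})$, the drift
$$b(t,y)=\nabla\ln\mathbb Ef_1(y+\sqrt{1-t}\,G)$$
is bounded and Lipschitz. Let $dY_t=b(t,Y_t)dt+dB_t$ with $Y_0=0$ and $B_t$ a Brownian motion. Föllmer's representation (Föllmer (1985); Lehec (2013)) states that
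$$Y_1\sim P_1,\qquad\tfrac12\,\mathbb E\int_0^1\|b(t,Y_t)\|^2dt=\alpha_0.$$
The Euler scheme with $M$ steps is
$$y_{l+1}=y_l+M^{-1/2}\{\zeta_{l+1}+M^{-1/2}b(l/M,y_l)\},\qquad\zeta_l\sim N(0,I_{K+1}).$$
It converges in $L^2$ as $M\to\infty$, and its drift energy converges to $\alpha_0$.

Fix $M$. We imitate $n$ copies of this scheme, using one of $(K+1)M$ equal blocks of noise columns for each step and coordinate. Let $u\in\mathbb R^n$ list the current coordinate of $M^{-1/2}b(l/M,y_{i,l})$ over the $n$ copies. Let $\beta$ be the second moment of this coordinate in the exact Euler scheme. If $\beta=0$, take any one column of the block. Otherwise, take the $k=\lceil n\beta/(2L)\rceil$ columns with the largest inner product with $u$. Use their sum, divided by $\sqrt k$, in place of the term in braces.

Suppose inductively that the copies so far are within $o_P(\sqrt n)$, in Frobenius norm, of $n$ independent Euler paths. Then $\|u\|^2/n\to\beta$. When $\beta>0$, we have $k\asymp p^*$, and the average of the top $k$ among order $p$ standard normal variables is $\sqrt{2L}\{1+o_P(1)\}$. So the normalized sum has component $\sqrt{n\beta}\{1+o_P(1)\}$ along $u$. Orthogonally to $u$, it is standard Gaussian given the past. For either value of $\beta$, it therefore equals $\zeta+u+o_P(\sqrt n)$ for a fresh $\zeta\sim N(0,I_n)$. Since $b$ is Lipschitz, the induction continues.

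The number of columns used is $(n/L)\{\alpha_0+\epsilon_M+o(1)\}$, where $\epsilon_M\to0$. For $\alpha>\alpha_0$ and large $M$, this is below $p^*$. The final points $y_{i,M}$ are an orthogonal projection of the rows restricted to these columns. Projection cannot increase the BCSS, so by (S.5),
$$\frac On\ge\frac1n\sum_i\varphi(y_{i,M})-\Big\|\frac1n\sum_iy_{i,M}\Big\|^2\ge\frac{v+v_1}2$$
with probability tending to one, for large $M$. For small $\eta$ this exceeds the bound in (S.9), which proves (a).

**Part (b).** Put
$$\phi_A(t)=n^{-1}\ln\Big\{K^{-n}\sum_{\mathcal C}e^{ta_A(\mathcal C)/2}\Big\},$$
which is convex and nondecreasing in $t$. The net bounds (S.5) and (S.6) do not use $\kappa=0$. With (3.1), they give $\phi_A(1)\le D|A|/p^*+o_P(1)$ uniformly in $A$.

By Hoeffding's lemma, $\mathbb Ee^{\lambda_0\ell_c(k,x_{1A})}\le1$ for all $c$ and $k$. Summing over the net and using Markov's inequality gives $\max_A\phi_A(\lambda_0)\le o_P(1)$. Convexity and monotonicity now yield
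$$\phi_A(\lambda)/\lambda\le\alpha_\kappa|A|/p^*+o_P(1).$$

The given $\lambda$ attains the infimum defining $\Psi_\kappa(\ln K)$. By (S.2), for each $\eta>0$,
$$\max_{|A|\ge\eta p^*,\ \mathcal C}(F+N_{s-|A|})\le n\{\Psi_\kappa(\ln K)-\eta(\alpha-\alpha_\kappa)\}+o_P(n).$$
By Theorem 1, the choice $A=\emptyset$ achieves $n\Psi_\kappa(\ln K)+o_P(n)$. So the recall is below $\eta$ with probability tending to one. ∎
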